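# Historical Slopes Accelerate Nonsmooth Decentralized Optimization: An Optimal Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that stored oracle information improves the order of complexity of nonsmooth decentralized optimization. Each node has a black-box first-order oracle for a convex cost with at most $k$ unknown smooth pieces. The global objective may have exponentially many pieces, and the standard guarantees are $O(\varepsilon^{-2})$ oracle calls per node and $O(\varepsilon^{-1})$ communication steps. We develop a bundle method that keeps historical slopes and re-anchors them near the current iterate. It needs $O(k\varepsilon^{-2/3})$ rounds of oracle calls, independently of the dimension and the number of nodes. For affine pieces it needs $O((k/\varepsilon)^{2/3})$ rounds. The exponent of the communication complexity also drops to $2/3$. With messages of size $O(d)$ in dimension $d$, we obtain the exponent $2/3$ for affine pieces and $8/9$ for smooth pieces. Lower bounds for randomized methods show that $2/3$ is optimal for both resources. For affine pieces, the number of oracle rounds is determined up to a constant factor.

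## I. Introduction

In decentralized optimization, the nodes of a network minimize the average of their private costs by exchanging messages with their neighbors. For convex Lipschitz costs, accuracy $\varepsilon$ can be reached with $O(\varepsilon^{-2})$ subgradients per node and $O(\varepsilon^{-1})$ communication steps [2], [3]. In high dimension, neither exponent can be improved for general costs [2], [4].

Zhu, Tian and Wu [1] proposed to speed up decentralized methods by letting each node build a bundle model from its past function values and gradients. Their experiments show clear gains, as do those for the later Bundle EXTRA [5]. However, the theorems of [1] give the same guarantee for a single cut as for a long history. Moreover, for smooth costs, momentum methods with short memory already match the lower bounds [2]. It is therefore natural to look for a gain of order in nonsmooth problems.

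Two lines of work explain when a long history helps. For a single piecewise smooth function, bundle methods attain the rates of smooth optimization [6]–[8]. These guarantees depend on the number of pieces of the whole objective, and a sum of $n$ costs with $k$ pieces each can have $k^n$ pieces. For piecewise affine costs, the multi-cut method terminates after $O(nk)$ iterations [9]. Both kinds of bound become uninformative in a large network.

This paper determines the rate that is possible *uniformly in the number of nodes*. There are three contributions.

1. We propose the Re-Anchored Bundle Method (RABM). Each node builds its model from at most $k$ cuts and remembers at most $k$ historical slopes. For fixed $k$, RABM needs $O(\varepsilon^{-2/3})$ oracle rounds.
2. We break the $\varepsilon^{-1}$ communication barrier for this class, even when each message contains only $O(d)$ numbers.
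3. We prove matching lower bounds of order $\varepsilon^{-2/3}$, which hold already for two affine pieces per node.

The table shows the dependence on $\varepsilon$ for fixed $k$, without logarithms and network factors.

| Local costs | Oracle rounds | Communication steps | Steps with $O(d)$-size messages |
|---|---|---|---|
| General Lipschitz [2], [3] | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $k$ smooth pieces (this paper) | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-8/9}$ |
| $k$ affine pieces (this paper) | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |
| Lower bound, $k=2$ (this paper) | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ |

### Paper Organization and Notation

The problem is stated in Section II and the methods in Section III. Section IV contains the complexity bounds, Section V closes the paper, and the proofs are in the Appendix.

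We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=x^TMx$, and $a_+=\max\{a,0\}$. The Moreau envelope of a convex function $\psi:\mathbb R^d\to\mathbb R$ is
$$\psi^\mu(x)=\min_p\ \psi(p)+\tfrac1{2\mu}\|p-x\|^2,$$
and the minimizer is $p=\operatorname{prox}_{\mu\psi}(x)$. The envelope is convex, its gradient is $(x-p)/\mu\in\partial\psi(p)$, and
$$\mu\|\nabla\psi^\mu(x)-\nabla\psi^\mu(y)\|^2\le\langle\nabla\psi^\mu(x)-\nabla\psi^\mu(y),x-y\rangle. \tag{1}$$
If $\psi$ is $G$-Lipschitz, then $\|x-p\|\le\mu G$ and $\psi-\mu G^2/2\le\psi^\mu\le\psi$.

## II. Problem Formulation

### A. Decentralized Optimization

The $n$ nodes of a connected undirected graph of diameter $\Delta$ solve
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x). \tag{2}$$

**Assumption 1.** Each $f_i$ is convex and $G$-Lipschitz. The function $h$ is proper, closed, convex and known to all nodes. Its domain $X$ is compact, with diameter at most $R$.

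Let $x^\star$ be a solution and $F^\star=F(x^\star)$. Node $i$ accesses $f_i$ only through an oracle that returns $f_i(x)$ and a subgradient $g_i(x)$.

We count two resources. In an *oracle round*, each node makes at most one call. In a *communication step*, each node may send a message to each neighbor. A message is *short* if it consists of $O(d)$ real numbers. Arithmetic with known functions is not counted.

### B. Piecewise Smooth Costs

**Assumption 2.** For each $i$, the space $\mathbb R^d$ is partitioned into at most $k$ sets, called *pieces*, on each of which $g_i$ is $\beta$-Lipschitz.

The pieces need not be convex or connected, and they differ between nodes. The oracle does not say which piece contains a query. The basic example is a maximum of $k$ smooth convex functions. The case $\beta=0$ corresponds to maxima of $k$ affine functions.

The *cut* at $p$ is the affine minorant $f_i(p)+\langle g_i(p),\cdot-p\rangle$. By convexity, its error at $x$ satisfies
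$$f_i(x)-f_i(p)-\langle g_i(p),x-p\rangle\le\langle g_i(x)-g_i(p),x-p\rangle. \tag{3}$$
This error is always at most $2G\|x-p\|$. It is at most $\beta\|x-p\|^2$ if $x$ and $p$ lie in the same piece.

We express all bounds through
$$Q=\max\Big\{1,\frac{(G+\beta R)R}{\varepsilon}\Big\}.$$

## III. Algorithm Development

RABM consists of stages, each of which reduces the error from $2\varepsilon$ to $\varepsilon$. A stage uses
$$\tau=\tfrac1{16}Q^{-2/3}\ \text{ if }\beta>0,\qquad \tau=\tfrac1{16}(kQ)^{-2/3}\ \text{ if }\beta=0,$$
together with
$$K=\lceil 8/\tau\rceil,\quad r=\tau^{3/2}R,\quad \mu=\frac rG,\quad \lambda=\frac{\varepsilon}{\tau^2R^2},\quad \delta=\frac{\tau\varepsilon}{16},\quad \omega=5\beta\tau R.$$
These choices give
$$r\le\tau R/4,\qquad Gr\le\varepsilon,\qquad 16\beta r^2\le\delta,\qquad \lambda r^2=\tau\varepsilon. \tag{4}$$

### A. Re-Anchoring Historical Slopes

Iteration $t$ works in a ball $B^t$ of radius $2r$ around a center $y^t$. Node $i$ keeps a model $m_i$, which is the maximum of its stored cuts. To *test* a point $p$, it calls the oracle and computes the error $f_i(p)-m_i(p)$. It then stores the cut at $p$ if this error exceeds $\delta$.

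Momentum moves the center by about $\tau R$ per iteration. When $\beta>0$, a cut from the previous iteration can therefore be wrong by about $\beta\tau^2R^2$, which may far exceed $\delta$. Its *slope*, however, is wrong by only about $\beta\tau R$. Across $B^t$ this causes an error of $O(\beta\tau Rr)=O(\delta)$. So we keep old slopes and recompute their offsets.

To *re-anchor* a slope $g$, node $i$ repeatedly tests a point
$$p\in\arg\min_{x\in B^t}\ m_i(x)-\langle g,x\rangle \tag{5}$$
until a test has error at most $\delta$.

The slopes are kept in a dictionary $\mathcal D_i$ of pairs $(g,s)$, where the stamp $s$ is the iteration in which $g$ was obtained. To *prune* the dictionary, the node scans it from the newest stamp to the oldest. It discards $(g,s)$ if some pair $(g',s')$ already kept in this scan satisfies
$$\|g-g'\|\le\omega\max\{1,s'-s\}. \tag{6}$$

### B. Re-Anchored Bundle Method

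Let $\Psi=\frac1n\sum_i m_i^\mu$. The *master problem* of iteration $t$ asks for an affine function $\ell\le\Psi$ such that the point
$$w=\arg\min_{\|x-y^t\|\le r}\ \ell(x)+h(x)+\tfrac\lambda2\|x-y^t\|^2 \tag{7}$$
satisfies $\Psi(w)-\ell(w)\le\delta$. Such an $\ell$ exists: solve (7) with $\Psi$ in place of $\ell$, and linearize $\Psi$ at the solution.

The center $y^t$ will lie in $X$, so the ball constraint has a Lagrange multiplier. Hence there is $\theta\in(0,1]$ such that
$$w=\arg\min_x\ \ell(x)+h(x)+\tfrac{\lambda}{2\theta}\|x-y^t\|^2,\qquad \theta<1\ \Rightarrow\ \|w-y^t\|=r. \tag{8}$$

**Algorithm 1 (one stage of RABM).** The input is $x^0\in X$ with $F(x^0)\le F^\star+2\varepsilon$. Set $z^0=x^0$ and start with no cuts and empty dictionaries. For $t=0,\dots,K-1$:

1. Set $y^t=(1-\tau)x^t+\tau z^t$.
2. If $\beta>0$, each node erases its cuts, stores the cut at $y^t$, and re-anchors every slope in $\mathcal D_i$. If $\beta=0$, each node keeps its cuts and adds the cut at $y^t$.
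3. Solve the master problem. Each node tests $p_i=\operatorname{prox}_{\mu m_i}(w)$ and obtains an error $e_i$. If $\frac1n\sum_ie_i>2\delta$, declare a *null step* and repeat Step 3.
4. Set $x^{t+1}=(1-\theta)x^t+\theta w$. Let $z^{t+1}$ be the projection of $z^t+(w-y^t)/\tau$ onto $X$.
5. If $\beta>0$, each node adds the slopes of its cuts to $\mathcal D_i$ with stamp $t$, and prunes $\mathcal D_i$.

Finally, evaluate $F$ at $x^0,\dots,x^K$ and return the best point.

Since $\|p_i-w\|\le\mu G=r$, every query of iteration $t$ lies in $B^t$.

For a final accuracy $\varepsilon<GR$, RABM starts at a minimizer of $h$, whose error is at most $GR$. It runs stages with targets $2^j\varepsilon$ for $j=\lceil\log_2(GR/\varepsilon)\rceil-1,\dots,0$.

The next lemma describes what the history provides.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold in Algorithm 1.*

*i) Each node has at most $k$ distinct cuts and, after pruning, at most $k$ dictionary entries. Step 2 takes at most $2k$ oracle calls per node.*

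*ii) Let $x\in B^t$ lie in a piece from which node $i$ stored a cut in an iteration $s<t$. Then, from the end of Step 2 until the end of iteration $t$,*
$$f_i(x)-m_i(x)\le\delta+8r\omega(t-s).$$

*Proof:* Appendix A.

### C. Solving the Master Problem

The master problem involves only the models, so it needs no oracle calls. If messages are unrestricted, the nodes relay their new cuts for $\Delta$ steps and all solve the same explicit problem.

For short messages, fix a root and a breadth-first spanning tree. One broadcast and one summation give the root $\Psi(x)$ and $\nabla\Psi(x)$ in $O(\Delta)$ steps. We call this an *evaluation*. The following solver uses history at the root to reduce the number of evaluations.

Let $P=\Psi+H$. Here $\Psi=\frac1n\sum_i\psi_i^\mu$, the $\psi_i$ are convex, and $H$ is a proper closed convex function known to the root. Given a point $x_0$ and numbers $\eta,\rho>0$, set
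$$A=\frac{k\rho^2}{\mu\eta},\qquad \nu=(1+A)^{-1/3},\qquad \alpha=\frac{\eta}{160\nu^2\rho^2}.$$
Let $\gamma$ be the Gaussian measure with mean $x_0$ and covariance $\nu\rho^2I$.

**Algorithm 2 (root solver).** Start with $x=x_0$, $M=\alpha I$ and $\mathcal K=\mathbb R^d$. Each pass is as follows.

1. Let $z$ be the mean of $\gamma$ conditioned on $\mathcal K$. Set $y=(x+\nu z)/(1+\nu)$ and
$$x^+=\arg\min_{x'}\ \langle\nabla\Psi(y),x'\rangle+H(x')+\tfrac12\|x'-y\|_M^2.$$
2. If $\Psi(x^+)>\Psi(y)+\langle\nabla\Psi(y),x^+-y\rangle+\frac12\|x^+-y\|_M^2$, set
$$e=\nabla\Psi(x^+)-\nabla\Psi(y),\qquad c=e/\sqrt{\langle e,x^+-y\rangle}.$$
Replace $M$ by $M+cc^T$ and end the pass.
3. Otherwise, set $v=M(y-x^+)$ and $a=\langle v,z-y\rangle$. If $a\ge-\eta/2$, intersect $\mathcal K$ with $\{x':\langle v,x'-z\rangle\le0\}$. In either case, replace $x$ by $x^+$ if $P(x^+)<P(x)$.

**Lemma 2.** *Suppose that the subgradients of each $\psi_i$ lie in an affine subspace of dimension at most $k$. Let $u$ satisfy $\|u-x_0\|\le\rho$ and $P(x_0)\le P(u)+2\eta<\infty$. Then Algorithm 2 reaches $P(x)\le P(u)+\eta$ within $O\big((1+A)^{1/3}\log^2(2+A)\big)$ evaluations.*

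*Proof:* Appendix B.

## IV. Convergence Analysis

In this section, Assumptions 1 and 2 hold and $0<\varepsilon<GR$. All hidden constants are absolute.

### A. Upper Bounds

**Theorem 1.** *RABM returns a point with $F(x)-F^\star\le\varepsilon$ using at most $N$ oracle rounds and $N$ master problems, where*
$$N=O\big(kQ^{2/3}\big)\ \text{ if }\beta>0,\qquad N=O\big((kQ)^{2/3}\big)\ \text{ if }\beta=0.$$
*With unrestricted messages, it uses $O(\Delta N)$ communication steps.*

*Proof:* Appendix C.

*Remark 1.* The bound $N$ depends on neither $n$ nor $d$. For $\beta>0$, Algorithm 1 does not need to know $k$. A node whose cost is an average of many terms with separate oracles can simulate one node per term. With equally many terms per node, $k$ then counts the pieces of one term, and an oracle round is one pass over the data.

*Remark 2.* If $F$ is $\sigma$-strongly convex, the input of a stage with target $\varepsilon'$ is within $2\sqrt{\varepsilon'/\sigma}$ of $x^\star$. Restrict $h$ to the ball of this radius around the input. Summing the stage bounds of Appendix C then gives
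$$O\Big(k\big(G^2/(\sigma\varepsilon)\big)^{1/3}+k(1+\beta/\sigma)^{2/3}\log(2GR/\varepsilon)\Big)$$
oracle rounds, compared with the usual $O(G^2/(\sigma\varepsilon))$.

**Theorem 2.** *With short messages, accuracy $\varepsilon$ can be reached as follows.*

*1) If $\beta=0$, then $O(\Delta S)$ communication steps and $S+k$ oracle calls per node suffice, where*
$$S=O\big(k^{1/3}Q^{2/3}\log^2(2kQ)\big).$$

*2) If $\beta>0$, then $O(kQ^{2/3})$ oracle rounds and $O\big(\Delta k^{4/3}Q^{8/9}\log^3(2kQ)\big)$ communication steps suffice.*

*Proof:* Appendix D.

*Remark 3.* Several ingredients come from earlier work.

- Per-node models appear in [1], [9], and with trust regions in [10]. The observation that a repeated piece gives a quadratically accurate cut is central to [6], [7].
- Acceleration over small balls is due to [11] and was combined with smoothing in [13]. The damping by $\theta$ follows [12].
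- Algorithm 2 combines linear coupling [17] with the mistake bound for the mean of a log-concave version space [18].
- The exponents $8/9$ and $2/3$, and the learning of low-rank structure from failed steps, appear in work on matrix games [14]–[16]. There the objective is bilinear and is accessed through matrix-vector products.

The re-anchoring step, and the amortization of model errors over pieces and nodes, are what allow the pieces here to be both hidden and curved.

### B. Lower Bounds

We allow arbitrary randomized methods with shared randomness. We require only that the number and the norms of the queries have bounds independent of $d$. A method *succeeds* if its output is $\varepsilon$-optimal with probability at least $1/2$ on every instance.

**Theorem 3.** *Let $k\ge2$, $\beta=0$ and $Q\ge200$. Let $h$ be the indicator of the ball of radius $R/2$ around the origin. A method that succeeds in every dimension satisfies the following.*

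*1) It uses $\Omega\big(\min\{Q^2,(kQ)^{2/3},nk\}\big)$ oracle rounds, even if communication is free.*

*2) Suppose that $n\ge8$ and that two sets of at least $n/4$ nodes are at distance $\Delta_0\ge1$. Then it uses $\Omega\big(\Delta_0\min\{Q^{2/3},n\}\big)$ communication steps, regardless of message size.*

*Proof:* Appendix E.

*Remark 4.* The proximal subgradient method needs $O(Q^2)$ rounds. For $\beta=0$, the multi-cut method needs $O(nk)$ rounds, because every nonterminal round finds a new piece at some node. Together with Theorems 1 and 3, this shows that the optimal number of oracle rounds for affine pieces is
$$\Theta\big(\min\{Q^2,\ (kQ)^{2/3},\ nk\}\big).$$
Theorem 2 is consistent with this, since different nodes may make their calls in different rounds.

The hard instances also satisfy Assumption 2 for every $\beta>0$. Hence, for fixed $k\ge2$, $\beta R=O(G)$ and $n\ge Q^{2/3}$, RABM is optimal in oracle rounds for smooth pieces as well. With unrestricted messages, it is also optimal in communication whenever $\Delta_0=\Omega(\Delta)$, as on paths, rings and planar grids.

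## V. Conclusion

For averages of piecewise smooth convex costs, a small amount of well-chosen history reduces the oracle exponent from $2$ to $2/3$ and the communication exponent from $1$ to $2/3$. Both are optimal uniformly in the number of nodes.

Two gaps remain for curved pieces: a factor $k^{1/3}$ in the oracle bound, and the exponent $8/9$ for short messages. The methods are synchronous. Algorithm 2 also uses exact Gaussian means, so Theorem 2 bounds communication and oracle calls rather than running time.

## Appendix

### A. Proof of Lemma 1

If $\beta=0$, then (3) shows that all cuts from one piece coincide and are exact on that piece. No cut is erased, so both claims hold.

Assume from now on that $\beta>0$. By (4), the ball $B^t$ lies within distance $\frac32\tau R$ of $x^t$, and $\|x^{t+1}-x^t\|\le\frac54\tau R$. Let $s\le t$, and let $p\in B^s$ and $p'\in B^t$ lie in the same piece. Then $\|p-p'\|\le5\tau R\max\{1,t-s\}$, so
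$$\|g_i(p)-g_i(p')\|\le\omega\max\{1,t-s\}. \tag{9}$$

*Part i).* By (6) and (9), at most one entry per piece survives pruning.

Once a cut from a piece is stored in iteration $t$, the model error on that piece within $B^t$ is at most $\beta(4r)^2\le\delta$. Thus each iteration stores at most one cut per piece.

Step 2 therefore consists of the call at $y^t$, at most $k-1$ tests that store a cut, and at most $k$ tests that end a re-anchoring.

*Part ii).* Let $g$ be the slope stored in iteration $s$. We claim that after each pruning from iteration $s$ onward, the dictionary contains a pair $(g',s')$ with
$$s'\ge s,\qquad\|g-g'\|\le\omega(1+s'-s).$$
This holds after iteration $s$ by (6).

Two surviving entries with equal stamps are more than $\omega$ apart. So if $(g',s')$ is later discarded, the responsible pair $(g'',s'')$ has $s''>s'$ and $\|g'-g''\|\le\omega(s''-s')$. The triangle inequality preserves the claim.

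At the start of iteration $t$ we have $s'\le t-1$. Combining the claim with (9) gives
$$\|g_i(x)-g'\|\le2\omega(t-s).$$
Let $p$ be the last point tested when $g'$ is re-anchored. By (5), the stopping rule and convexity, the model at that moment satisfies
$$\begin{aligned}m_i(x)&\ge m_i(p)+\langle g',x-p\rangle\\&\ge f_i(p)-\delta+\langle g',x-p\rangle\\&\ge f_i(x)-\delta+\langle g'-g_i(x),x-p\rangle.\end{aligned}$$
Since $\|x-p\|\le4r$, and the model only increases during the rest of the iteration, the result follows. ∎

### B. Proof of Lemma 2

We use three facts.

- **(F1)** For a log-concave probability density, every halfspace containing the mean has probability at least $1/\mathrm e$ [19, Lemma 5.12].
- **(F2)** For jointly Gaussian centered variables, $\Pr(|Y_j|\le b_j\ \forall j)\ge\prod_j\Pr(|Y_j|\le b_j)$ [20].
- **(F3)** If $Y$ is centered Gaussian with variance $\sigma^2$, then $\Pr(|Y|\le\frac12)\ge \mathrm e^{-8\sigma^2}$.

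For $\sigma^2\le\frac18$, (F3) follows from Chebyshev's inequality. For $\sigma^2>\frac18$, the probability is at least $1/(\mathrm e\sqrt{2\pi}\,\sigma)\ge1/(8\mathrm e\sigma^2)\ge \mathrm e^{-8\sigma^2}$.

Consider any initial sequence of passes after which $P(x)>P(u)+\eta$ still holds. Each pass uses two evaluations, so it suffices to bound the length of this sequence.

**Step 1: updates of $M$.** Differences of gradients of $\psi_i^\mu$ lie in a subspace of dimension at most $k$. Let $\Pi_i$ be its orthogonal projector, and put $C=\frac1{n\mu}\sum_i\Pi_i$. Then $\operatorname{tr}C\le k/\mu$ and $C\preceq I/\mu$.

By Cauchy–Schwarz and (1), every vector $\zeta$ satisfies
$$\langle e,\zeta\rangle^2\le\Big(\frac1n\sum_i\|\nabla\psi_i^\mu(x^+)-\nabla\psi_i^\mu(y)\|^2\Big)\Big(\frac1n\sum_i\|\Pi_i\zeta\|^2\Big)\le\langle e,x^+-y\rangle\,\zeta^TC\zeta.$$
Hence $cc^T\preceq C$.

At an update, convexity gives
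$$\langle c,x^+-y\rangle^2=\langle e,x^+-y\rangle>\tfrac12\|x^+-y\|_M^2.$$
Therefore $c^TM^{-1}c>\frac12$, and $\det M$ grows by a factor greater than $3/2$.

Let $U$ be spanned by the eigenvectors of $C$ with eigenvalue above $\alpha/10$. Its dimension is at most
$$p=\frac{10k}{\mu\alpha}=1600\nu^2A.$$
Each $c$ has $\|c\|^2\le1/\mu\le p\alpha$, and its component in $U^\perp$ has squared norm at most $\alpha/10$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. After $m$ updates, this gives
$$(3/2)^m\le\det(M/\alpha)\le(1+mp)^p\,\mathrm e^{m/10}.$$
Consequently $m=O(p\log(2+p))=O\big((1+A)^{1/3}\log(2+A)\big)$.

**Step 2: the other passes.** In such a pass, $v-\nabla\Psi(y)\in\partial H(x^+)$ and the quadratic upper bound on $\Psi(x^+)$ holds. Convexity of $\Psi$ and $H$ then gives
$$P(x')\ge P(x^+)+\langle v,x'-y\rangle+\tfrac12\|v\|_{M^{-1}}^2\quad\text{for all }x'. \tag{10}$$
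Let $D=(P(x)-P(x^+))_+$, with $x$ taken before its update. These decreases sum to at most $\eta$.

Apply (10) at $x$ and at $u$. Since $x-y=-\nu(z-y)$ and $P(x^+)>P(u)+\eta$, we obtain
$$\tfrac12\|v\|_{M^{-1}}^2\le D+\nu a,\qquad\langle v,z-u\rangle\ge a+\eta.$$
If $a<-\eta/2$, then $D>\nu\eta/2$. There are at most $2/\nu$ such passes.

Each of the remaining $T$ passes cuts $\mathcal K$. In these passes $a+\eta\ge\eta/2$, so the vector $\hat v=v/(a+\eta)$ satisfies
$$\langle\hat v,z-u\rangle\ge1,\qquad\|\hat v\|_{M^{-1}}^2\le\frac{8D}{\eta^2}+\frac{4\nu}{\eta}\le\frac{12}\eta. \tag{11}$$

**Step 3: the number of cuts.** Every cut passes through the current conditional mean. By (F1),
$$\gamma(\mathcal K)\le(1-1/\mathrm e)^T\le \mathrm e^{-0.45T}.$$
By (11), $\mathcal K$ contains $u+\mathcal S$, where $\mathcal S=\{\zeta:|\langle\hat v_j,\zeta\rangle|\le1,\ j=1,\dots,T\}$.

Let $Z$ be centered Gaussian with covariance $\nu\rho^2I$. The set $\mathcal S$ is symmetric, so averaging the shifted density over $\pm\zeta$ gives
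$$\gamma(u+\mathcal S)\ge \mathrm e^{-1/(2\nu)}\Pr(Z\in\mathcal S).$$
Let $V$ be the span of the $m$ vectors $c$. Write $\hat v_j=\hat v_j'+\hat v_j''$ with $\hat v_j'\in V$ and $\hat v_j''\perp V$.

Every matrix $M$ equals $\alpha I$ on $V^\perp$. Hence (11) gives $\sum_j\|\hat v_j''\|^2\le\alpha(8+4\nu T)/\eta$. By (F2) and (F3),
$$\Pr\big(|\langle\hat v_j'',Z\rangle|\le\tfrac12\ \forall j\big)\ge \mathrm e^{-0.4/\nu-0.2T}.$$
Since $M\preceq(\alpha+m/\mu)I$, (11) also gives $\nu\rho^2\|\hat v_j'\|^2\le1/\nu+12mA$. This bound is polynomial in $2+A$. So $|\langle\hat v_j',Z\rangle|\le\frac12$ holds for all $j$ whenever each of the at most $m$ standardized coordinates of $Z$ in $V$ is inverse-polynomially small. That event has probability at least $\mathrm e^{-O(m\log(2+A))}$.

The components of $Z$ in $V$ and $V^\perp$ are independent. Therefore
$$0.45T\le0.9/\nu+0.2T+O(m\log(2+A)).$$
Together with Steps 1 and 2, this proves the lemma. ∎

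### C. Proof of Theorem 1

We first analyze one stage.

**Step 1: accuracy.** Let $\Phi=\frac1n\sum_if_i^\mu+h$. By (4), $F-\varepsilon/2\le\Phi\le F$. Since $m_i\le f_i$, we also have $\ell+h\le\Phi$.

In the last execution of Step 3 of an iteration,
$$f_i^\mu(w)\le f_i(p_i)+\tfrac1{2\mu}\|p_i-w\|^2=m_i^\mu(w)+e_i,$$
where $m_i$ is the model before the test. Hence $\Phi(w)\le\ell(w)+h(w)+3\delta$.

Put $u=(1-\tau)x^t+\tau x^\star$ and $D_t=\Phi(x^t)-F^\star$. Convexity gives $\Phi(u)-F^\star\le(1-\tau)D_t$. Strong convexity in (8) then yields
$$\Phi(w)-F^\star\le(1-\tau)D_t+3\delta+\frac\lambda{2\theta}\big(\|y^t-u\|^2-\|w-u\|^2-\|w-y^t\|^2\big).$$
Here $\|y^t-u\|=\tau\|z^t-x^\star\|$. Since projection is nonexpansive, $\|w-u\|\ge\tau\|z^{t+1}-x^\star\|$.

Define
$$E_t=D_t+\frac\varepsilon{2R^2}\|z^t-x^\star\|^2.$$
Multiply the preceding inequality by $\theta$ and use $D_{t+1}\le(1-\theta)D_t+\theta(\Phi(w)-F^\star)$. This gives
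$$E_{t+1}\le E_t-\theta\tau D_t-\tfrac\lambda2\|w-y^t\|^2+3\delta. \tag{12}$$

Suppose that none of $x^0,\dots,x^K$ is $\varepsilon$-optimal. Then every $D_t$ exceeds $\varepsilon/2$. If $\theta=1$, the first subtracted term in (12) exceeds $\tau\varepsilon/2$. If $\theta<1$, the second equals $\tau\varepsilon/2$, by (4) and (8).

In both cases $E_{t+1}\le E_t-\tau\varepsilon/4$. Since $E_0\le5\varepsilon/2$, we get $E_K\le\varepsilon/2$. This contradicts $E_K\ge D_K>\varepsilon/2$.

**Step 2: null steps.** Fix a node and one of its pieces. Consider the tests in Step 3 of Algorithm 1 that land in this piece and have $e_i>\delta$. Each stores a cut, so by Appendix A it is the only cut stored from this piece in its iteration $t$.

If no cut from this piece was stored earlier in the stage, then the cut at $y^t$ and (3) give $e_i\le4Gr$. This case occurs at most once.

Otherwise, let $s<t$ be the last iteration that stored a cut from this piece. Lemma 1 gives $e_i-\delta\le8r\omega(t-s)$. The intervals $(s,t]$ arising in this way are disjoint, so their total length is at most $K\le9/\tau$.

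Summing over the pieces, every node satisfies
$$\sum_{\text{executions of Step 3}}(e_i-\delta)_+\le k(4Gr+360\beta Rr)\le360\,kr(G+\beta R).$$
In a null step, $\frac1n\sum_i(e_i-\delta)_+>\delta$. The stage therefore has at most
$$360\,kr(G+\beta R)/\delta=O(kQ\sqrt\tau)$$
null steps.

**Step 3: total cost.** A stage solves $O(1/\tau+kQ\sqrt\tau)$ master problems, each followed by one oracle round. Step 2 of Algorithm 1 adds $O(k/\tau)$ rounds if $\beta>0$, and $O(1/\tau)$ rounds if $\beta=0$. The final selection adds $K+1$ rounds.

Substituting $\tau$ gives the claimed bounds for one stage. The stage with target $2^j\varepsilon$ has $Q/2^j$ in place of $Q$, so the sum over stages is geometric.

With unrestricted messages, each master problem, each average of errors and each value of $F$ takes $O(\Delta)$ communication steps. ∎

### D. Proof of Theorem 2

*Part 1).* Let $\mu=\varepsilon/G^2$. Apply Lemma 2 with $\psi_i=f_i$, $H=h$, $u=x^\star$ and $\rho=R$.

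A minimizer $x_0$ of $h$ has $P(x_0)\le P(x^\star)+GR$, because the envelopes are $G$-Lipschitz. Restart Algorithm 2 with successively halved values of $\eta$, ending at $\eta=\varepsilon/2$. The final point satisfies
$$F(x)\le P(x)+\varepsilon/2\le F^\star+\varepsilon.$$
The values of $A$ double up to $2kQ^2$, so the total number of evaluations has the order stated for $S$.

To evaluate $f_i^\mu$ and its gradient at $x$, node $i$ starts from one cut and never erases any. It queries $p=\operatorname{prox}_{\mu m_i}(x)$. If $f_i(p)=m_i(p)$, then $p=\operatorname{prox}_{\mu f_i}(x)$, since $m_i\le f_i$. Otherwise the node has found a new affine piece, which it stores before trying again. Thus it makes one call per evaluation and at most $k$ further calls in total.

*Part 2).* Run RABM, with the root performing the updates and broadcasting $y^t$ and $w$. For a master problem, let $H$ be the sum of $h$, the indicator of the ball in (7), and $\frac\lambda2\|\cdot-y^t\|^2$. Let $w^\circ$ minimize $P=\Psi+H$, and put
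$$\kappa=\frac1{\mu\lambda}=\frac{\sqrt\tau\,GR}\varepsilon\le Q^{2/3}.$$
Write $\ell_x$ for the linearization of $\Psi$ at $x$, and $W(x)$ for the minimizer of $\ell_x+H$. Then $W(w^\circ)=w^\circ$. The map $W$ is $\kappa$-Lipschitz, because $H$ is $\lambda$-strongly convex and $\nabla\Psi$ is $1/\mu$-Lipschitz. Therefore
$$\Psi(W(x))-\ell_x(W(x))\le\frac{(1+\kappa)^2}{2\mu}\|x-w^\circ\|^2\le\kappa(1+\kappa)^2\big(P(x)-P(w^\circ)\big).$$
So $\ell_x$ solves the master problem once the gap $P(x)-P(w^\circ)$ is at most $\delta/(\kappa(1+\kappa)^2)$.

The point $W(y^t)$ has gap at most $r^2/(2\mu)=8\kappa\delta$. Hence $O(\log(2+\kappa))$ halvings of the gap suffice.

A point with gap at most $2\eta$ is within $\rho=2\sqrt{\eta/\lambda}$ of $w^\circ$. Each $m_i$ has at most $k$ cuts by Lemma 1. Lemma 2 therefore performs each halving with $A=4k\kappa$.

One master problem thus takes $O(k^{1/3}Q^{2/9}\log^3(2kQ))$ evaluations. Theorem 1 completes the proof. ∎

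### E. Proof of Theorem 3

The construction combines ordered hidden pieces, as in [21], with a chain whose links belong to different functions, as in [4], [13].

Fix integers $1\le q\le k-1$ and $L\ge1$, and put $T=Lq$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal system in $\mathbb R^d$. Define
$$\xi_0=\frac R{2\sqrt T},\qquad\xi_s(x)=\langle u_s,x\rangle\ \ (s\ge1),\qquad\zeta=\frac{\xi_0}{2(T+1)}.$$
For $b=1,\dots,L$, define the *link*
$$\varphi_b=\max\Big\{0,\ \max_{1\le j\le q}\big(\xi_{(b-1)q}-\xi_{(b-1)q+j}-j\zeta\big)\Big\}.$$
The $j$th affine piece of this link has *index* $(b-1)q+j$.

Each node holds either the zero function or one function $\frac G2\varphi_b$. Each link will be held by at least $n/(8L)$ nodes. The oracle returns the gradient of the first maximal piece, with the zero piece listed first. Assumptions 1 and 2 hold with $\beta=0$.

At $\xi_0\sum_su_s\in X$ all links vanish, so $F^\star=0$. If $|\xi_T(x)|<\zeta/2$, then adding the last pieces of all links gives
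$$\sum_b\varphi_b(x)\ge\xi_0-\xi_T(x)-T\zeta>\xi_0/2.$$
Consequently
$$F(x)>\frac{GR}{64L^{3/2}q^{1/2}}\ge\varepsilon\qquad\text{whenever }64L^{3/2}q^{1/2}\le Q. \tag{13}$$

We use the following observation. Suppose that $\|x\|\le B$ and that $x$ depends only on the method's randomness and on $u_1,\dots,u_p$. For $s>p$, Chebyshev's inequality gives
$$\Pr\big(|\xi_s(x)|\ge\zeta/2\big)\le\frac{4B^2}{\zeta^2(d-T)}. \tag{14}$$
A union of such events, with their number bounded independently of $d$, has probability tending to zero as $d\to\infty$. We may assume that the output lies in $X$, so (14) applies to it too.

*Part 1).* Choose
$$q=\min\{k-1,\lfloor(Q/64)^2\rfloor\},\qquad L=\min\{n,\lfloor(Q/64)^{2/3}q^{-1/3}\rfloor\}.$$
Give each link to $\lfloor n/L\rfloor$ nodes. Then (13) applies, and $T=\Omega(\min\{Q^2,(kQ)^{2/3},nk\})$.

Consider a modified run in which round $t$ is answered after deleting all pieces of index greater than $t$. By induction, the queries of round $t$ depend only on the randomness and on $u_1,\dots,u_{t-1}$. By (14), with probability tending to one, every query of every round $t$ has $|\xi_s|<\zeta/2$ for all $s\ge t$.

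On this event, consider a deleted piece of link $b$. If $(b-1)q\ge t$, the piece is negative. Otherwise it is strictly below the piece of index $t$, which belongs to the same link. So the modified run coincides with the true run.

After fewer than $T$ rounds, the modified output depends only on the randomness and on $u_1,\dots,u_{T-1}$. By (13) and (14), it fails with probability tending to one. For large $d$, some fixed instance therefore defeats the method.

*Part 2).* Take $q=1$ and
$$L=\min\{\lfloor n/4\rfloor,\lfloor(Q/64)^{2/3}\rfloor\}\ge2.$$
Place the odd links in one of the two node sets and the even links in the other, with $\lfloor n/(4L)\rfloor$ nodes per link.

Let phase $j$ consist of the computations made after $s$ communication steps, for $(j-1)\Delta_0\le s<j\Delta_0$. Consider a modified run in which every link $b>j$ is replaced by zero during phase $j$.

During phase $j$, all states depend only on the randomness and on $u_1,\dots,u_j$. The vector $u_j$ first enters in this phase, at the holders of link $j$. It cannot influence the other node set before the phase ends. Hence the holders of link $j+1$ depend only on the randomness and on $u_1,\dots,u_{j-1}$.

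By (14), with probability tending to one, every query to a link $b>j$ in phase $j$ has $|\xi_{b-1}|<\zeta/2$ and $|\xi_b|<\zeta/2$. The true answer to such a query is zero, so the two runs coincide.

With fewer than $(L-1)\Delta_0$ communication steps, the modified output depends only on the randomness and on $u_1,\dots,u_{L-1}$. It fails by (13) and (14), as in Part 1). ∎
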